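# Sequential Credibility for Log-Concave Claims via Censored Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study claims from a location family with a known log-concave density, which need not be smooth or have finite Fisher information. A credibility formula made of two scalar recursions is constructed. For every log-concave structure density and every sample size, its risk is at most an absolute constant times that of the Bayes premium. For every structure density with finite variance, the ratio of the two risks tends to one if a censored information sequence is slowly varying, as it is whenever the Fisher information is finite. The second recursion cannot be dropped. For one explicit density with slowly varying information, the ratio is unbounded for every formula that corrects the premium by a function of the time and the latest residual. One recursion does achieve an absolute constant if the horizon is known or the claim density is symmetric.

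**Key words:** Stochastic approximation, Sequential credibility, Location Dispersion Family, Censored Fisher information, Bayes risk

## 1 Introduction

Let the claims of a policyholder be

$$X_n=\mu+Z_n,\qquad n=1,2,\dots, \tag{1}$$

where the $Z_n$ are i.i.d., independent of $\mu$, with mean zero and a known log-concave density $f$. The fair premium $\mu$ has a structure distribution $\pi$ with mean $m$ and variance $R_0\in(0,\infty)$. These assumptions hold throughout. They describe the Location Dispersion Family $f\propto\exp(\lambda u)$ with concave $u$, where we allow $u$ to be nonsmooth and to take the value $-\infty$.

The risk of a premium $\hat\mu_n$ is $R_n=E(\hat\mu_n-\mu)^2$. Its least possible value, denoted $B_n$, is attained by the Bayes premium $E(\mu\mid X_1,\dots,X_n)$, which in general requires the whole claim history. Stochastic approximation suggests using instead

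$$\hat\mu_0=m,\qquad \hat\mu_n=\hat\mu_{n-1}+\psi_n(X_n-\hat\mu_{n-1}), \tag{2}$$

with nonrandom Borel functions $\psi_n$. We call (2) a *single recursion*.

Landsman and Makov (1999) take $\psi_n=-a_nf'/f$. They assume that $\log f$ is twice differentiable, and that the Fisher information $I$ and the constant $\kappa=E[(\log f)''(Z)^2]/I$ are finite. Their main result (Theorems 5 and 6 there) minimizes the risk of one step up to a remainder $O(R_{n-1}^2)$. Dropping the remainder leads to

$$a_n^*=R_n^*=\frac1{1/R_0+n\kappa}. \tag{3}$$

The remainder has the same order as the improvement made in one step, so (3) is not a bound on the actual risk (see Remark 1).

Our aim is to replace approximate optimality at one step by a comparison with the Bayes premium itself. The place of $\kappa$ is taken by $I_n$, the Fisher information of a claim censored at the quantiles of order $1/(n+1)$ and $n/(n+1)$.

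- The main result, Theorem 3, gives a formula with two scalar recursions. If $\pi$ is log-concave, then $R_n\le CB_n$ for all $n$, with $C$ absolute. If $\pi$ has a density and $I_{2n}/I_n\to1$, then $R_n\sim B_n\sim1/(nI_n)$. The last condition covers every density to which (3) applies, and some with $I=\infty$.
- Theorem 5 exhibits a density with $I_{2n}/I_n\to1$ for which *every* single recursion has $\limsup R_n/B_n=\infty$, whatever the structure density.
- For log-concave $\pi$, a single recursion is within an absolute factor of $B_n$ when the horizon is given (Corollary 2) or $f$ is symmetric (Theorem 4).

The absolute constants are large and have not been optimized.

Efficient recursive estimation in regular models is classical; see Nevelson and Has'minskii (1973) and Fabian (1978). Finite-sample bounds are given by Bach and Moulines (2011), Li et al. (2022) and Gadat and Panloup (2023), and, for one-pass Bayesian updating with a warm start, by Lee et al. (2026). These bounds depend on smoothness and curvature constants of the model.

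Irregular densities have been studied for estimators that use the whole sample. Ibragimov and Has'minskii (1981) give the asymptotic theory. Finite-sample results are due to Gupta et al. (2022), who use a smoothed Fisher information, and to Compton and Valiant (2025). Wang and Gao (2026) express the optimal rate for symmetric log-concave densities through quantiles. To our knowledge, neither the uniform comparison of a recursive premium with $B_n$ nor the obstruction in Theorem 5 has appeared before. A cost of not knowing the horizon occurs in a different problem, the choice of step sizes in worst-case convex optimization (Kornowski and Shamir (2026)).

Several of our tools are borrowed. Clipping a score by attaching exponential tails goes back to Huber (1964), and clipped scores were used in stochastic approximation by Martin and Masreliez (1975). For censored information see Chernoff et al. (1967). Our second recursion is the weighting of Bühlmann and Straub (1970), applied to nonlinear statistics in the spirit of Künsch (1992).

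## 2 Censored information in the Location Dispersion Family

Let $F$ be the distribution function of $Z$ and $\bar F=1-F$. Both are log-concave (Bagnoli and Bergstrom (2005)). Thus, where $0<F<1$, the ratio $f/F$ is nonincreasing and $f/\bar F$ is nondecreasing. The one-sided derivatives of $\log f$ therefore lie between $-f/\bar F$ and $f/F$. Also, for $t\ge0$,

$$F(q-t)\le F(q)e^{-tf(q)/F(q)},\qquad \bar F(q+t)\le \bar F(q)e^{-tf(q)/\bar F(q)}. \tag{4}$$

Fix an integer $k\ge1$ and put $\delta=1/(k+1)$. Define $q_\pm$ by $F(q_-)=\bar F(q_+)=\delta$, and let $M_\pm=f(q_\pm)/\delta$ and $M=\max(M_-,M_+)$. Set

$$f_k(x)=\begin{cases}f(q_-)e^{M_-(x-q_-)},&x<q_-,\\ f(x),&q_-\le x\le q_+,\\ f(q_+)e^{-M_+(x-q_+)},&x>q_+.\end{cases}$$

By the above, $f_k$ is a log-concave density. Each of its two tails has mass $\delta$, so its total variation distance from $f$ is at most $2\delta$.

**Definition 1** *The censored score is the right-continuous version of $s_k=-f_k'/f_k$. The censored information is*

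$$I_k=Es_k(Z)^2=\frac{f(q_-)^2+f(q_+)^2}{\delta}+\int_{q_-}^{q_+}\frac{f'^2}{f}. \tag{5}$$

*We call $I_n$ slowly varying if $I_{2n}/I_n\to1$.*

The function $s_k$ is nondecreasing from $-M_-$ to $M_+$, and the measure $ds_k$ is carried by $[q_-,q_+]$. The law of $s_k(Z)$ is the same under $f$ and $f_k$. Hence $I_k$ is the Fisher information of $f_k$, and

$$Es_k(Z)=0,\qquad \int f\,ds_k=I_k,\qquad \frac{M^2}{k+1}\le I_k\le M^2. \tag{6}$$

The middle identity follows by integrating $\int f_k\,ds_k$ by parts.

**Lemma 1** *The sequence $I_k$ is nondecreasing, $I_k/k$ is nonincreasing, and $\operatorname{Var}Z\le2/I_1$. If $f$ is absolutely continuous with Fisher information $I<\infty$, then $I_k\to I$.*

*Proof.* Regard (5) as a locally Lipschitz function $\mathcal I(\delta)$ of $\delta\in(0,1/2]$. Differentiation gives $-\mathcal I'(\delta)=x^2+y^2$ almost everywhere, where $x,y\ge0$ are the jumps of the censored score at $q_-$ and $q_+$. This proves the first claim.

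The score is the sum of $x1_{\{z\ge q_-\}}$, $y1_{\{z\ge q_+\}}$ and a nondecreasing function. Nondecreasing functions of $Z$ are nonnegatively correlated, so $\mathcal I\ge\delta(1-\delta)(x^2+y^2)$. Therefore $\mathcal I(\delta)\delta/(1-\delta)$ is nondecreasing in $\delta$, which is the second claim.

For $k=1$ we have $q_-=q_+$ and $I_1=M^2$. By (4), $P(|Z-q_-|>t)\le e^{-Mt}$, which gives the variance bound. Finally, when $I<\infty$, the Cauchy–Schwarz inequality gives $f(q_-)^2/\delta\le\int_{-\infty}^{q_-}f'^2/f\to0$, and similarly at $q_+$. ∎

**Lemma 2** *The trend $g(t)=Es_k(Z+t)$ has the sign of $t$, and*

$$I_k\frac{1-e^{-M|t|}}M\le|g(t)|\le I_k\frac{e^{M|t|}-1}M,\qquad Es_k(Z+t)^2\le I_k+2M|g(t)|.$$

*Proof.* By reflection we may take $t>0$. Then

$$g(t)=\int[F(q)-F(q-t)]\,ds_k(q). \tag{7}$$

For $q\in[q_-,q_+]$ we have $f(q)/F(q)\le M$, so by (4) the integrand is at least $f(q)(1-e^{-Mt})/M$. The one-sided derivatives of $\log f$ at $q$ are at most $M$ in absolute value. Thus $f(q-x)\le f(q)e^{Mx}$ for $x\geq0$, and the integrand is at most $f(q)(e^{Mt}-1)/M$. Now use (6). The last inequality follows from

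$$s_k(Z+t)^2-s_k(Z)^2\le2M[s_k(Z+t)-s_k(Z)].\qquad ∎$$

### 2.1 Examples

The sequence $I_n$ is unaffected by centering.

- The log gamma, hyperbolic and log generalized inverse Gaussian densities have $I<\infty$, so $I_n$ is slowly varying.
- The Laplace density $e^{-|z|}/2$ has $I_n=1$.
- The gamma density $ze^{-z}$, $z>0$, has $I=\infty$, but $I_n\sim\frac12\log n$ is slowly varying.
- The standard exponential density has $I_n=n$. The uniform density on a unit interval has $I_n=2(n+1)$.

## 3 A stepwise gain sequence for a given horizon

Fix $k\ge1$ and a horizon $N>4096k$. By Lemma 2, the trend is comparable to a linear function for errors of order $1/M$. A sample extreme brings the error into this range. If $M=M_-$, put

$$T_1=X_1-q_-,\qquad T_i=T_{i-1}+\min(X_i-T_{i-1}-q_-,\,0),\quad 2\le i\le k. \tag{8}$$

Otherwise use $q_+$ and the maximum. For $k<i\le N$ put

$$T_i=T_{i-1}+a_is_k(X_i-T_{i-1}), \tag{9}$$

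$$a_i=\frac{v_{i-1}}{(1+4M\sqrt{v_{i-1}})^2},\qquad v_i=v_{i-1}(1-I_ka_i), \tag{10}$$

starting from $v_k=\Lambda^4/M^2$, where $\Lambda=(N-k)I_k/M^2$. All these steps are of the form (2), and $T_N-\mu$ depends only on $Z_1,\dots,Z_N$.

**Theorem 1** *For every log-concave $f$ and all integers $k\ge1$ and $N>4096k$,*

$$E(T_N-\mu)^2\le\frac1{(N-64\sqrt{Nk})\,I_k}.$$

*Proof.* Rescale so that $M=1$. In this proof write $I=I_k$, $s=s_k$ and $\xi_i=\mu-T_i$. Then $|s|\le1$, $1/(2k)\le I\le1$, $a_i\le1/16$ and $\Lambda>2047$. For $i>k$ we have $\xi_i=\xi_{i-1}-a_is(Z_i+\xi_{i-1})$.

*The first stage.* By reflection assume $M=M_-$, so that $\xi_k=q_--\min_{i\le k}Z_i$. By (4),

$$P(|\xi_k|>t)\le kF(q_--t)+\bar F(q_-+t)^k\le2e^{-t}. \tag{11}$$

*One step of the second stage.* Let $h=e^{|t|}-1$, $V(t)=h^2$ and $G=|g(t)|$. Then $|V'|=2h(1+h)$ and $V''=2(1+h)(1+2h)$, and $\log V''$ is Lipschitz with constant 3. Let $0<a\le1/16$ and $b=a^2e^{3a}$, so that $2b\le a$. Lemma 2 gives $Ih/(1+h)\le G\le Ih$. By Taylor's formula,

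$$\begin{aligned}EV(t-as(Z+t))&\le h^2-2ah(1+h)G+b(1+h)(1+2h)(I+2G)\\&=h^2-(2a-4b)h(1+h)G+b(1+h)[(1+2h)I+2G]\\&\le(1-2aI)h^2+bI(1+5h+8h^2).\end{aligned}$$

Suppose that $EV(\xi_{i-1})\le v$ and $a=v/(1+4\sqrt v)^2$. Since $e^{3a}\le1+4a$,

$$e^{3a}(1+5\sqrt v+8v)\le1+5\sqrt v+12v\le(1+4\sqrt v)^2.$$

Jensen's inequality then gives

$$EV(\xi_i)\le(1-2aI)v+a^2I(1+4\sqrt v)^2=v(1-aI). \tag{12}$$

The gain (10) is the minimizer of the quadratic in (12). The same argument applies conditionally on $\xi_k$.

*Moderate starting errors.* Put $L=2\log\Lambda$. If $|\xi_k|\le L$, then $V(\xi_k)\le v_k$. Since $t^2\le V(t)$, (12) yields $E(\xi_N^2\mid\xi_k)\le v_N$.

Let $w_i=1/v_i$ and $\Phi(w)=w+16\sqrt w+16\log w$. The function $w\Phi'(w)=(\sqrt w+4)^2$ is increasing and equals $1/a_i$ at $w_{i-1}$. Hence

$$\Phi(w_i)-\Phi(w_{i-1})\ge a_i^{-1}\log(w_i/w_{i-1})\ge I.$$

Summing, $\Phi(w_N)\ge\Lambda-64\log\Lambda$. Either $w_N\ge\Lambda$ or $w_N\ge\Lambda-16\sqrt\Lambda-80\log\Lambda$. In both cases $w_N\ge\Lambda-31\sqrt\Lambda$.

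*Large starting errors.* For every $t$,

$$E(t-as(Z+t))^2\le t^2-2a|t|G+a^2(I+2G)\le t^2+2a^2I.$$

The last step is immediate if $|t|\ge a$, and otherwise $2G\le2I(e^{1/16}-1)\le I$.

The steps with $v_{i-1}>1$ satisfy $\sum Ia_i\le\log v_k+1/16=2L+1/16$. The other steps satisfy $Ia_i^2\le v_{i-1}-v_i$. Thus $2I\sum a_i^2\le L/4+3$. By (11),

$$E(\xi_N^2;|\xi_k|>L)\le2e^{-L}(L^2+9L/4+5)\le13\Lambda^{-3/2}.$$

Adding the two cases,

$$E\xi_N^2\le(\Lambda-31\sqrt\Lambda)^{-1}+13\Lambda^{-3/2}\le(\Lambda-44\sqrt\Lambda)^{-1}.$$

Finally, $\Lambda-44\sqrt\Lambda\ge I(N-k-44\sqrt{2Nk})\ge I(N-64\sqrt{Nk})$. ∎

For $N\geq1$ define

$$p_N=\max\Big\{NI_1/2,\ \max_{1\le k\le N}(N-64\sqrt{Nk})I_k\Big\}.$$

**Corollary 1** *For each $N$ there is a single recursion of length $N$ whose final error depends only on $Z_1,\dots,Z_N$, has mean zero, and has variance at most $1/p_N$. Moreover $p_N\ge2^{-16}NI_N$. If $I_n$ is slowly varying, then $p_N\sim NI_N$.*

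*Proof.* According to which term defines $p_N$, use the running mean (with Lemma 1) or Theorem 1. Subtract the bias, a constant determined by $f$, in the last step.

For $N\le2^{14}$, Lemma 1 gives $p_N\ge I_N/2\ge2^{-15}NI_N$. For larger $N$ take $k=\lfloor2^{-14}N\rfloor$. Then $64\sqrt{Nk}\le N/2$ and $I_k\ge2^{-15}I_N$. In the slowly varying case take $k=\lceil\varepsilon N\rceil$, let $N\to\infty$ and then $\varepsilon\to0$, and note that $p_N\le NI_N$. ∎

## 4 The risk of the Bayes premium

**Theorem 2** *(a) If $\pi$ has a log-concave density, then for all $n\ge1$*

$$B_n\ge\frac1{320\,(1/R_0+nI_n)}.$$

*(b) If $\pi$ has a density and $I_n$ is slowly varying, then $nI_nB_n\to1$.*

*Proof.* We apply the argument of the van Trees inequality (see Gill and Levit (1995)) to a nearby smooth model. Let $\tilde\pi$ be a density with finite Fisher information $J$. Let $Q$ be the law of $(\mu,X_1,\dots,X_n)$ when $(\pi,f)$ is replaced by $(\tilde\pi,f_k)$. Suppose that

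$$d_{TV}(\pi,\tilde\pi)+2n/(k+1)\le\tau\le1/10.$$

Then $Q$ is within $\tau$ of the true law in total variation.

Let $\xi=\mu-\hat\mu$, where $\hat\mu$ is an everywhere defined version of the true Bayes premium. Let $\xi^L$ be $\xi$ clipped to $[-L,L]$, and put

$$S=\frac{\partial}{\partial\mu}\log\Big[\tilde\pi(\mu)\prod_{i\le n}f_k(X_i-\mu)\Big].$$

We have $E_QS^2=J+nI_k$. Integration by parts in $\mu$ gives $E_Q(\xi^LS)=-Q(|\xi|<L)$. Therefore

$$Q(|\xi|<L)^2\le(J+nI_k)\,E_Q\min(\xi^2,L^2).$$

For $B>B_n$ choose $L^2=B/\sqrt\tau$. The probability on the left is at least $1-\sqrt\tau-\tau$, and the expectation on the right is at most $B(1+\sqrt\tau)$. Letting $B\downarrow B_n$,

$$B_n\ge\frac{(1-\sqrt\tau-\tau)^2}{(1+\sqrt\tau)(J+nI_k)}. \tag{13}$$

For (a), take $k=40n$ and $\tau=1/10$. Obtain $\tilde\pi$ from $\pi$ by the construction of Section 2 with index 40. Lemma 1, applied to $\pi$ and to $f$, gives $J\le80/R_0$ and $I_k\le40I_n$. The factor involving $\tau$ in (13) exceeds $1/4$, which proves (a).

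For (b), fix a small $\tau$. Let $\tilde\pi$ be a Gaussian smoothing of $\pi$ within distance $\tau/2$, and let $k=\lceil4/\tau\rceil n$. Then $J+nI_k\sim nI_n$. Letting $n\to\infty$ and then $\tau\to0$ in (13) gives $\liminf nI_nB_n\ge1$. Corollary 1 gives the reverse inequality. ∎

Using the recursion of Corollary 1 if $1/p_N<R_0$, and the constant premium $m$ otherwise, we obtain the following.

**Corollary 2** *For each horizon $N$ there is a single recursion, depending on $N$, with $R_N\le\min(R_0,1/p_N)$. Under the assumption of Theorem 2(a), $R_N/B_N$ is bounded by an absolute constant. Under those of Theorem 2(b), $R_N/B_N\to1$.*

## 5 A two-level sequential credibility formula

We now remove the dependence on the horizon. Choose integers $1\le\ell(n)\le n$ with

$$p_{\ell(n)}\ge2^{-16}\ell(n)I_n. \tag{14}$$

By Corollary 1, $\ell(n)=n$ is always admissible. If $I_n$ is slowly varying, we require in addition that

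$$\ell(n)=o(n),\qquad p_{\ell(n)}\sim\ell(n)I_n. \tag{15}$$

Such a choice exists. The second relation holds for $\ell(n)=\lceil\varepsilon n\rceil$ with any fixed $\varepsilon\in(0,1)$, and hence also when $\varepsilon$ tends to zero slowly enough. For the finitely many $n$ at which (14) then fails, reset $\ell(n)=n$.

Divide time into blocks with endpoints $n_0=0$, $n_1=1$ and $n_{j+1}=n_j+\ell(n_j)$ for $j\geq1$. On the $j$-th block run the recursion of Corollary 1 with $N=n_j-n_{j-1}$. Denote its final value by $T^{(j)}$, and write $p^{(j)}=p_N$. Starting from $\hat\mu_0=m$ and $P_0=1/R_0$, set

$$P_j=P_{j-1}+p^{(j)},\qquad \hat\mu_{n_j}=\hat\mu_{n_{j-1}}+\frac{p^{(j)}}{P_j}\big(T^{(j)}-\hat\mu_{n_{j-1}}\big). \tag{16}$$

The premium is held fixed between block endpoints. Each claim is used once, and only two data-dependent numbers are stored: the premium and the current value of $T$. The structure distribution enters only through $m$ and $R_0$.

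**Theorem 3** *For every log-concave $f$ and every $\pi$ with variance $R_0\in(0,\infty)$, the premium (16) converges almost surely to $\mu$, and*

$$R_n\le\frac1{1/R_0+2^{-20}nI_n},\qquad n\ge1. \tag{17}$$

*(a) If $\pi$ has a log-concave density, then $B_n\le R_n\le2^{29}B_n$ for all $n\ge1$.*

*(b) If $\pi$ has a density and $I_n$ is slowly varying, then*

$$R_n\sim B_n\sim\frac1{nI_n}.$$

*In particular, if $\pi$ has a density and $I<\infty$, then $R_n\sim B_n\sim1/(nI)$.*

*Proof.* The errors $\eta_j=T^{(j)}-\mu$ are independent of each other and of $\mu$. They are centered, with $\operatorname{Var}\eta_j\le1/p^{(j)}$. By (16),

$$P_j(\hat\mu_{n_j}-\mu)=\frac{m-\mu}{R_0}+\sum_{i\le j}p^{(i)}\eta_i. \tag{18}$$

Hence $R_n\le1/P_j$ for $n_j\le n<n_{j+1}$.

For $j\geq2$ we have $n_j\le2n_{j-1}$. Thus (14) and Lemma 1 give $p^{(j)}\ge2^{-17}\sum_{n_{j-1}<i\le n_j}I_i$. This also holds for $j=1$. For $j\geq1$ and $n_j\le n<n_{j+1}$,

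$$\sum_{i\le n_j}I_i\ge\frac{I_n}{n}\sum_{i\le n_j}i\ge\frac{nI_n}8.$$

This proves (17), and (a) follows from Theorem 2(a).

We have $P_j\to\infty$ and $\sum_jp^{(j)}/P_j^2\le1/P_0$. Kolmogorov's strong law, applied to (18), gives almost sure convergence.

In the slowly varying case, (15) gives $n_{j+1}/n_j\to1$ and $p^{(j)}\sim\sum_{n_{j-1}<i\le n_j}I_i$. Monotonicity and slow variation give $\sum_{i\le n}I_i\sim nI_n$. Hence $\limsup nI_nR_n\le1$. Since $R_n\geq B_n$, Theorem 2(b) completes the proof. ∎

**Remark 1** Under the assumptions leading to (3), the identity $I=-E(\log f)''(Z)$ and the Cauchy–Schwarz inequality give $\kappa>I$ unless $f$ is Gaussian; compare Theorem 7 of Landsman and Makov (1999). For non-Gaussian claims and any structure density we therefore have $R_n^*/B_n\to I/\kappa<1$. So for large $n$ no premium has risk $R_n^*$. The best attainable limit of $nR_n$ is $1/I$, and (16) attains it.

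## 6 Single recursions without a horizon

We now ask whether one fixed sequence $\psi_1,\psi_2,\dots$ in (2) can replace (16). Write $\xi_n=\mu-\hat\mu_n$.

### 6.1 Symmetric Location Dispersion Family

**Definition 2** *The exactly stepwise optimal formula is (2) with $\psi_n(y)=E(\xi_{n-1}\mid X_n-\hat\mu_{n-1}=y)$.*

Given the earlier steps, this choice minimizes $R_n$ over all functions $\psi_n$.

**Theorem 4** *If $f$ is symmetric and log-concave, the exactly stepwise optimal formula satisfies $R_n\le\min\{R_0,\,288^3/(nI_n)\}$ for all $n\geq1$. If $\pi$ is also log-concave, $R_n/B_n$ is bounded by an absolute constant.*

*Proof.* We construct a competing update. Fix $k$, and write $I=I_k$, $s=s_k$ and $\rho=I/(4f(0))$. The measure $ds$ is symmetric with mass $2M$, so (6) gives $\rho\le M/2$. Put

$$c=\inf\{x\ge0:s(x)\ge\rho\}\le q_+,\qquad d(y)=\operatorname{sign}(y)(|y|-c)_+ .$$

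Let $\varphi=s+Id/2$ and $\bar g(t)=E\varphi(Z+t)$.

Since $\int_{(-c,c)}f\,ds\le2\rho f(0)=I/2$, we have $\int_{[c,\infty)}f\,ds\ge I/4$. For $0\le t\le2c$ and $q\ge c$, symmetry and unimodality give $F(q)-F(q-t)\ge tf(q)$. By (7), $g(t)\ge It/4$ on $[0,2c]$. For all $t\ge0$ we also have $Ed(Z+t)\ge(t-c)_+$. By symmetry it follows that, for every real $t$,

$$t\bar g(t)\ge\max\{It^2/4,\ tg(t)\}. \tag{19}$$

Since $s\ge\rho$ on $[c,\infty)$, we have $\bar F(c)=\int_c^\infty f_k\le f(c)/\rho$. Now (4) and $I\ge I_1=4f(0)^2$ give $Ed(Z)^2\le2/\rho^2\le8/I$. As $d$ is Lipschitz with constant 1, Lemma 2 yields

$$E\varphi(Z+t)^2\le10I+4M|g(t)|+I^2t^2.$$

If $M|t|\le1$, then $4M|g(t)|\le7I$ by Lemma 2. Otherwise $4M|g(t)|\le4M^2tg(t)\le8kI\,t\bar g(t)$. Together with (19), this shows that

$$E\varphi(Z+t)^2\le17I+12kI\,t\bar g(t).$$

Comparing the optimal update with $\psi_n=\varphi/(12kI)$, we obtain for all $n,k\geq1$

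$$R_n\le\Big(1-\frac1{48k}\Big)R_{n-1}+\frac1{k^2I_k}.$$

Let $C=288^3$. For $n\ge144$ take $k=\lfloor n/144\rfloor\geq n/288$. By Lemma 1,

$$R_n\le(1-3/n)R_{n-1}+C/(n^2I_n).$$

Put $y_n=nI_nR_n$. Since $I_n/I_{n-1}\le n/(n-1)$ and $1-3/n\le(1-1/n)^3$, we get $y_n\le(1-1/n)y_{n-1}+C/n$.

For $n<144$, comparison with $\psi_n(y)=y$ gives $R_n\le2/I_1$, so $y_n\le2n^2\le C$. By induction, $y_n\le C$ for all $n$. Comparison with $\psi_n=0$ gives $R_n\le R_0$. The last assertion follows from Theorem 2(a). ∎

### 6.2 A density for which every single recursion fails

With $c$ a normalizing constant, let

$$f(z)=\begin{cases}0,&z\le0,\\ cz\log^2z,&0<z\le1/e,\\ c\exp(-ez),&z>1/e.\end{cases} \tag{20}$$

On $(0,1/e]$ the derivative $(\log f)'=(1+2/\log z)/z$ decreases to $-e$. Hence $f$ is log-concave and $f(z)\exp(ez)$ is nondecreasing.

Near zero, $F(z)\sim\frac c2z^2\log^2z$ and $f'^2/f=c(2+\log z)^2/z$. For the censoring index $n$ we thus have $\log(1/q_-)\sim\frac12\log n$, and the first term of (5) is $O(\log^2n)$. It follows that

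$$I_n\sim\frac c{24}\log^3n,\qquad F(z)\le Cz^2\log^2(e+1/z)\quad(z>0). \tag{21}$$

In particular $I_n$ is slowly varying.

**Theorem 5** *Let the $Z_n$ have the density (20), shifted to have mean zero. Let $\pi$ be any density with finite variance. Then the two-level formula (16) has $R_n/B_n\to1$, whereas every single recursion (2) has*

$$\limsup_{n\to\infty}R_n/B_n=\infty.$$

The idea is that a recursion with the Bayes rate must take very small steps. Such steps can neither exclude an underestimate of fixed size nor repair it.

*Proof.* The first assertion is Theorem 3(b). For the second, absorb the shift into the $\psi_n$, so that $Z_n$ has density (20). In this proof $k$ is a time index. The errors form a Markov chain:

$$\xi_k=\xi_{k-1}-W_k,\qquad W_k=\psi_k(Y_k),\qquad Y_k=\xi_{k-1}+Z_k.$$

Suppose the assertion is false. Then, for some $K\ge1$, we have $R_n\le K/(nI_n)$ for all large $n$. Constants $C$ below may depend on $K$. For large $j$ put

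$$n=2^j,\qquad D_j=\{n+1,\dots,2n\},\qquad r_j=(nI_n)^{-1/2},\qquad \omega=\frac1{8\sqrt K\,r_j}.$$

Then $E\xi_k^2\le Kr_j^2$ for $n\le k\le2n$, and $E(\omega W_k)^2\le1/16$ for $k\in D_j$. Also $r_{j+1}\le r_j/\sqrt2$ and $r_j\sqrt n\le Cj^{-3/2}$.

*Step 1: the corrections are nearly deterministic.* For $0\le\theta\le\omega$ let

$$\phi_k=Ee^{-\mathrm i\theta\xi_k},\qquad \chi_k=Ee^{\mathrm i\theta W_k},\qquad d_k=1-|\chi_k|^2.$$

On the block, $|\phi_k-1|\le1/8$ and $|\chi_k-1|\le1/4$.

Write $H(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance. We have $H(f,f_n)^2\le4/n$, and $f_n$ has Fisher information $I_n$. Hence

$$H\big(f(\cdot-t),f(\cdot-t')\big)\le4/\sqrt n+|t-t'|\sqrt{I_n}/2.$$

By convexity of $H^2$, the law of $(\xi_{k-1},Y_k)$ is within Hellinger distance $C/\sqrt n$ of the product of its marginals.

The variable $e^{-\mathrm i\theta\xi_{k-1}}(e^{\mathrm i\theta\psi_k(Y_k)}-\chi_k)$ has mean $\phi_k-\phi_{k-1}\chi_k$ under the joint law and mean zero under the product law. Its second absolute moment is $d_k$ under both. By the Cauchy–Schwarz inequality,

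$$|\phi_k-\phi_{k-1}\chi_k|\le C\sqrt{d_k/n}.$$

Both $\phi_k$ and $\phi_{k-1}\chi_k$ lie in the disc $|z-1|\le1/2$, where the principal logarithm is Lipschitz with constant 2. Taking logarithms and summing,

$$\max_{l\in D_j}\Big|\sum_{k=n+1}^l\log\chi_k\Big|\le\frac12+C\Big(\sum_{D_j}d_k\Big)^{1/2}.$$

Since $-\operatorname{Re}\log\chi_k\ge d_k/2$, it follows that $\sum_{D_j}d_k\le C$. The left side is then bounded as well. Both bounds are uniform in $\theta$.

Put $b_k=\omega^{-1}\arg\chi_k(\omega)$, $U_k=\omega(W_k-b_k)$ and $\gamma_k=E\min(U_k^2,4)$. Then

$$E\sin U_k=0,\qquad E(1-\cos U_k)\le d_k(\omega),\qquad EU_k^2\le\big(\tfrac14+\arcsin\tfrac14\big)^2\le\tfrac13.$$

If $U_k'$ is an independent copy of $U_k$, then $P(|U_k'|\le1)\ge2/3$, and

$$\frac1\omega\int_0^\omega d_k(\theta)\,d\theta=E\Big[1-\frac{\sin(U_k-U_k')}{U_k-U_k'}\Big]\ge\frac23(1-\sin1)\,P(|U_k|>2).$$

On $[-2,2]$ we have $u^2\le C(1-\cos u)$. Also $E|U_k|\le\sqrt{\gamma_k}+\{EU_k^2\,P(|U_k|>2)\}^{1/2}\le2\sqrt{\gamma_k}$. We conclude that

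$$\sum_{D_j}\gamma_k\le C,\qquad \max_{l\in D_j}\Big|\sum_{k=n+1}^lb_k\Big|\le Cr_j,\qquad \sum_{D_j}E|W_k-b_k|\le Cj^{-3/2}. \tag{22}$$

*Step 2: a positive error can persist through a block.* We claim that there are constants $C_1\ge1$ and $t_*\in(0,1/2)$ with the following property for all large $j$. If $0<t\le t_*$ and

$$\Delta_j(t):=C_1\big(r_j+j^{-3/2}t\log(1/t)\big)\le t,$$

then the chain started at $\xi_n=t$ satisfies $|\xi_{2n}-t|\le\Delta_j(t)$ with positive probability.

We first work under the original law of the chain. For $k\in D_j$, (21) gives $EF(2|\xi_{k-1}|)\le F(1/n)+Cr_j^2\log^2n\le C/n$. Therefore

$$\varepsilon_k:=P(Y_k\le2t)\le F(4t)+EF(2|\xi_{k-1}|)\le C(t^2\log^2t+1/n).$$

For small $t_*$ and large $j$ this is at most $1/4$. The set

$$G_k=\{y>2t:\ \omega|\psi_k(y)-b_k|\le2\}$$

then satisfies $P(Y_k\in G_k)\ge1/2$. Since $E\sin U_k=0$, estimating the expectation over the complement gives

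$$|E(\sin U_k\mid Y_k\in G_k)|\le2(\gamma_k+\sqrt{\gamma_k\varepsilon_k}).$$

Put $\beta_k=6(\gamma_k+\sqrt{\gamma_k\varepsilon_k})/\omega$. As $u\le3\sin u$ on $[0,2]$, each of the sets

$$G_k^-=\{y\in G_k:\psi_k(y)-b_k\le\beta_k\},\qquad G_k^+=\{y\in G_k:\psi_k(y)-b_k\ge-\beta_k\}$$

contains $Y_k$ with positive probability. Since $Y_k$ has a density, both have positive Lebesgue measure. By (22) and the Cauchy–Schwarz inequality,

$$\sum_{D_j}\beta_k\le C\big(r_j+j^{-3/2}t\log(1/t)\big).$$

Now start the chain at $\xi_n=t$, and let $\zeta_k=\sum_{i=n+1}^k(W_i-b_i)$. At step $k$ require $Y_k\in G_k^-$ if $\zeta_{k-1}\ge0$, and $Y_k\in G_k^+$ otherwise. While these requirements are met,

$$|\zeta_k|\le\max(2/\omega,\ |\zeta_{k-1}|+\beta_k).$$

Hence $|\zeta_k|\le2/\omega+\sum_{D_j}\beta_i$. By (22), $|\xi_k-t|\le\Delta_j(t)$ for a suitable $C_1$. In particular $\xi_k\le2t$, so the next residual has a positive conditional density on $(2t,\infty)$. Each requirement is therefore met with positive conditional probability, and the claim follows.

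*Step 3: an error of fixed size remains possible at arbitrarily late times.* Let $h=20C_1+2\sqrt K$ and $n=2^J$. Consider the event

$$|\xi_n|\le2\sqrt K\,r_J,\qquad \min_{i\le n}Z_i>hr_J,\qquad \pi(\mu+hr_J)>0.$$

Its probability is at least

$$\tfrac34-nF(hr_J)-\int|\pi(x+hr_J)-\pi(x)|\,dx.$$

This is positive for large $J$, because $nF(hr_J)=O(1/J)$ and translation is continuous in $L^1$.

Add $hr_J$ to $\mu$ and subtract it from each of $Z_1,\dots,Z_n$. This map preserves Lebesgue measure and the claims. It raises $\xi_n$ by $hr_J$ and carries the event into the set where the joint density is positive. Hence, writing $t_j=\xi_{2^j}$,

$$P(20C_1r_J\le t_J\le2hr_J)>0.$$

Start from such a $t_J$, and consider paths with $|t_{j+1}-t_j|\le\Delta_j(t_j)$. Put $x_j=\log(1/t_j)$. We show by induction that, if $J$ is large enough,

$$t_j\ge20C_1r_j(5/4)^{j-J},\qquad |x_j-x_J|\le x_J/2. \tag{23}$$

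Assume (23) up to $j$. Then $t_j\le(2hr_J)^{1/2}\le t_*$ and $x_j\le\log(1/r_j)\le j$. Thus

$$\frac{\Delta_j(t_j)}{t_j}\le\frac1{20}(4/5)^{j-J}+C_1j^{-3/2}x_j\le\frac1{10}.$$

Since $0.9\sqrt2>5/4$, the first inequality in (23) holds at $j+1$. Using $|\log(1+y)|\le2|y|$ for $|y|\le1/10$ and summing over the steps from $J$ to $j$, we also get

$$|x_{j+1}-x_J|\le\frac12+4C_1x_J\sum_{i\ge J}i^{-3/2}\le x_J/2.$$

This proves (23), and shows that Step 2 applies at every stage. Fix such a $J$ and put $\alpha=(20C_1r_J)^{3/2}$. By the Markov property,

$$P(\alpha\le\xi_{2^j}\le1/2)>0\qquad\text{for every }j\ge J. \tag{24}$$

*Step 4: a late error need not be repaired.* Since $f(z)\exp(ez)$ is nondecreasing,

$$f(y-t)\le\exp(2e)f(y-x)\qquad\text{for }t\in[\alpha/2,1],\ |x|\le\alpha/2,\ y\in\mathbb R.$$

For large $k$ we have $P(|\xi_{k-1}|\le\alpha/2)\ge1/2$, and so

$$\sigma_k:=\sup_{\alpha/2\le t\le1}E|\psi_k(t+Z)-b_k|\le2\exp(2e)\,E|W_k-b_k|.$$

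By (22), both $\sum\sigma_k$ and $\sum b_k$, taken over large $k$, converge. Choose $l=2^j$ with $j\geq J$ so large that

$$\sum_{k>l}\sigma_k\le\alpha/8,\qquad \sup_{l'>l}\Big|\sum_{l<k\le l'}b_k\Big|\le\alpha/4.$$

Start the chain at time $l$ from any point of $[\alpha,1/2]$, and let $\nu$ be its exit time from $[\alpha/2,1]$. The sum $\sum_{l<k\le\nu}|W_k-b_k|$ has expectation at most $\alpha/8$, and it is at least $\alpha/4$ when $\nu<\infty$. Hence $P(\nu=\infty)\ge1/2$.

Together with (24), this gives for all $k\ge l$

$$R_k\ge\frac{\alpha^2}8\,P(\alpha\le\xi_l\le1/2)>0.$$

The lower bound does not depend on $k$, which contradicts $R_k\le K/(kI_k)\to0$. ∎

**Remark 2** Theorem 5 assumes neither monotonicity nor continuity of the $\psi_n$. It covers every deterministic gain sequence in the formula of Landsman and Makov, and also the exactly stepwise optimal formula. Symmetry therefore cannot be omitted from Theorem 4. The theorem concerns the class (2), and makes no assertion about arbitrary functions of $(\hat\mu_{n-1},X_n)$, which could encode several numbers in one.
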